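# Automatic Proper Efficiency and Hidden Pseudoconcavity for Rich Classes of Smooth Criteria

Claude

*Autonomous unpublished manuscript*

**Abstract** In linear multiobjective optimization, every efficient point is properly efficient and satisfies proper Karush-Kuhn-Tucker (PKKT) conditions, in which each objective has a positive multiplier. We ask which classes of $C^1$ criteria share this property. Call a class *rich* if it contains a $C^1$-compact, sign-symmetric family without critical points whose gradients take every direction at every point. For a rich class in $n\geqq 3$ variables, we prove that PKKT conditions hold at all local efficient points of all unconstrained problems with at most $n+1$ objectives if and only if, near each point, a single $C^1$ change of variables makes every member of the class pseudoconcave. In that case local efficiency implies local Geoffrion and Borwein proper efficiency, for any number of objectives and constraints from the class. The number $n+1$ cannot be lowered, and the characterization fails for $n=2$.

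**Keywords** Multiobjective optimization, Proper Karush-Kuhn-Tucker conditions, Borwein-properly efficient solutions, Geoffrion-properly efficient solutions, Pseudoconcave functions, Pseudolinear functions.

**AMS subject classification.** 90C29, 90C46, 26B25

## 1 Introduction

An efficient point of a multiobjective problem can be degenerate in two ways. The trade-offs between the objectives may be unbounded, or some objective may receive the multiplier zero in every first-order condition. The notions of proper efficiency due to Kuhn and Tucker [1], Geoffrion [2] and Borwein [3] were designed to exclude such points.

Maeda [4] obtained positive multipliers for all objectives (PKKT conditions) at efficient points, under a constraint qualification involving all objectives but one at a time. Burachik and Rizvi [5] introduced the generalized Abadie regularity condition (GARC), whose contingent cones involve a single objective each. In [6] they proved that GARC yields PKKT conditions at every Borwein-properly efficient point. Properness cannot be omitted from this theorem in general. It can be omitted for linear problems [6, Corollary 3.2], where by Isermann's theorem [7] all efficient points are proper. This suggests a question.

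*For which classes of criteria is the assumption of proper efficiency superfluous?*

Several sufficient conditions are known. Choo [8] treated linear fractional objectives on polytopes. Chew and Choo [9] treated pseudolinear data under a boundedness condition. Their result was extended to the $\eta$-pseudolinear functions of Rueda [10], for which an arbitrary kernel $\eta(x,\bar x)$ replaces $x-\bar x$; see Mishra and Upadhyay [11]. On unbounded sets, even linear fractional problems can have improper points in Geoffrion's global sense [12], so we pose the question locally.

We know of no converse to these results. The characterizations in the theory of invexity [13, 14] concern the sufficiency of multiplier conditions. They also produce only a kernel $\eta$, and not a change of variables.

Any converse must allow for changes of variables, since these preserve efficiency, properness and multipliers. Our main result, Theorem 3.1, shows that for rich classes in $n\geqq3$ variables there is no other freedom. If PKKT conditions hold automatically, then there are local $C^1$ coordinates in which all the criteria are pseudoconcave. Those criteria whose negatives also belong to the class become pseudolinear. The class is not assumed to contain any linear function, and no convexity or second derivative is assumed. The straight lines are recovered from the positivity of the multipliers. One consequence is that a rich class of $\eta$-pseudolinear functions in three or more variables is locally a class of ordinary pseudolinear functions written in other coordinates.

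Some of our tools are borrowed. The sufficiency part uses the known passage from concavity to quasinormality [15], and from quasinormality to an error bound [16]. The geometric part follows the classical principle that a system of lines and planes in dimension at least three can be straightened; see Busemann [17] and Cantwell and Kay [18]. Our planar counterexample adapts Moulton's non-Desarguesian plane [19]. The main work here is to derive such a system of lines from PKKT conditions, and to show that the straightening map is a $C^1$ diffeomorphism.

The paper is organized as follows. Section 2 fixes the terminology, introduces rich classes and collects three lemmas. Section 3 contains the characterization, its consequences, and two examples showing that it is sharp.

## 2 Preliminaries

Inequalities between vectors are understood componentwise, and $\|\cdot\|$ is the Euclidean norm. Let $\Omega\subseteq\mathbb R^n$ be open and nonempty, with $n\geqq2$. Given $f_i,g_j\in C^1(\Omega)$, we study
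$$
(\mathrm P)\qquad \min\ f(x)=(f_1(x),\dots,f_\ell(x))\quad\text{subject to}\quad x\in X:=\{x\in\Omega\mid g_j(x)\leqq0,\ j=1,\dots,m\}.
$$
The problem is *unconstrained* if $m=0$. We write $I(\bar x):=\{j\mid g_j(\bar x)=0\}$, and we denote Jacobian matrices by a prime.

### 2.1 Proper Efficiency and Regularity Conditions

**Definition 2.1** A point $\bar x\in X$ is *efficient* if $x\in X$ and $f(x)\leqq f(\bar x)$ imply $f(x)=f(\bar x)$. An efficient point is *Geoffrion-properly efficient* (GPE) if, for some $\kappa>0$,
$$
\max_i\,(f_i(\bar x)-f_i(x))\leqq\kappa\max_i\,(f_i(x)-f_i(\bar x))\qquad\text{for all }x\in X. \tag{1}
$$
It is *Borwein-properly efficient* (BPE) if $T(f(X)+\mathbb R^\ell_+;f(\bar x))\cap(-\mathbb R^\ell_+)=\{0\}$, where $T$ denotes the contingent cone. The *local* versions of these notions are obtained by intersecting $X$ with a neighbourhood of $\bar x$.

Every GPE point is BPE [3]. For $\bar x\in X$ put
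$$
M^i:=\{x\in X\mid f_i(x)\leqq f_i(\bar x)\},\qquad Q:=\bigcap_{i=1}^\ell M^i,
$$
$$
L:=\{d\in\mathbb R^n\mid f'(\bar x)d\leqq0,\ \nabla g_j(\bar x)^Td\leqq0\ \text{ for } j\in I(\bar x)\}.
$$

**Definition 2.2** (See [5, 6]) *GARC* holds at $\bar x$ if $L\subseteq\bigcap_i T(M^i;\bar x)$. *PKKT conditions* hold at $\bar x$ if there are $u_i>0$ and $v_j\geqq0$ such that
$$
\sum_{i=1}^\ell u_i\nabla f_i(\bar x)+\sum_{j\in I(\bar x)}v_j\nabla g_j(\bar x)=0 .
$$

By Tucker's theorem of the alternative [20],
$$
\text{PKKT conditions hold at }\bar x\iff f'(\bar x)d=0\ \text{ for all }d\in L. \tag{2}
$$

### 2.2 Classes of Criteria

**Definition 2.3** A $C^1$ function $h$ on an open convex set is *pseudoconcave* if $h(y)>h(x)$ implies $\nabla h(x)^T(y-x)>0$. It is *pseudolinear* if both $h$ and $-h$ are pseudoconcave. Equivalently [9],
$$
\operatorname{sgn}(h(y)-h(x))=\operatorname{sgn}\nabla h(x)^T(y-x)\qquad\text{for all }x,y. \tag{3}
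$$

**Definition 2.4** A class $\mathcal F\subseteq C^1(\Omega)$ is *rich* if it contains a family $\mathcal H$ with the following properties.

- (H1) If $h\in\mathcal H$, then $-h\in\mathcal H$ and $\nabla h$ vanishes nowhere.
- (H2) For all $x\in\Omega$ and $\xi\neq0$, there is $h\in\mathcal H$ such that $\nabla h(x)$ is a positive multiple of $\xi$.
- (H3) Every sequence in $\mathcal H$ has a subsequence that converges to a member of $\mathcal H$, uniformly on compact sets together with the gradients.

These properties are preserved by $C^1$ changes of variables and by restriction to open subsets.

**Example 2.1** The linear functions $\theta^Tx$ with $\|\theta\|=1$ satisfy (H1)–(H3). More generally, let $h_\theta$, $\|\theta\|=1$, be any functions without critical points such that $h_{-\theta}=-h_\theta$ and both $h_\theta(x)$ and $\nabla h_\theta(x)$ are continuous in $(x,\theta)$. Then (H1) and (H3) are clear. Property (H2) holds as well, because the odd map $\theta\mapsto\nabla h_\theta(x)/\|\nabla h_\theta(x)\|$ of the sphere is onto by Borsuk's theorem.

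We need three lemmas. The first is a local form of the fundamental theorem of projective geometry. Here $\mathbb P^k$ is real projective space.

**Lemma 2.1** Let $k\geqq2$, let $V\subseteq\mathbb P^k$ be open and connected, and let $F:V\to\mathbb P^k$ be continuous and injective. Let $\mathcal L$ be an open set of projective lines that covers $V$, for instance the set of all lines. If $F(\lambda\cap V)$ is contained in a projective line for every $\lambda\in\mathcal L$, then $F$ is the restriction of a projective transformation.

*Proof.* See Shiffman [21]. □

**Lemma 2.2** Let $\psi$ be $C^1$ on $[0,b]$, with $\psi'(0)\leqq0$ and $\psi(b)>\psi(0)$. Then there is $s\in[0,b)$ such that $\psi'(s)=0$ and $\psi(t)>\psi(s)$ for all $t\in(s,b]$.

*Proof.* Take the largest minimizer of $\psi$ on $[0,b]$. □

The third lemma rests on the error bound for quasinormal systems [16]. We include the short argument.

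**Lemma 2.3** Let $\bar x$ be a local efficient point of (P). Suppose that for each $x$ near $\bar x$ there is $\eta(x)\in\mathbb R^n$ such that
$$
h(x)>h(\bar x)\ \Longrightarrow\ \nabla h(\bar x)^T\eta(x)>0 \tag{4}
$$
whenever $h$ is an objective or a constraint active at $\bar x$. Then $\bar x$ is locally GPE, and GARC and PKKT conditions hold at $\bar x$.

*Proof.* Let $c=(c_k)$ list the functions $f_i-f_i(\bar x)$ and $g_j$, $j\in I(\bar x)$. Put $\varphi:=\|c^+\|$, where $c^+$ is the positive part. Near $\bar x$ we have $Q=\{\varphi=0\}$. Where $\varphi>0$, it is differentiable and $\nabla\varphi=\sum_k(c_k^+/\varphi)\nabla c_k$.

We claim that there is $\mu>0$ such that $\|\nabla\varphi(x)\|>\mu$ whenever $x$ is near $\bar x$ and $\varphi(x)>0$. Otherwise there are $x^s\to\bar x$ such that $c^+(x^s)/\varphi(x^s)$ tends to a unit vector $\lambda\geqq0$ with $\sum_k\lambda_k\nabla c_k(\bar x)=0$. For large $s$ we have $c_k(x^s)>0$ for every $k$ with $\lambda_k>0$. Multiplying the last equation by $\eta(x^s)$ contradicts (4).

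Fix a small closed ball about $\bar x$. For $x$ close to $\bar x$, let $y$ minimize $\varphi(\cdot)+\mu\|\cdot-x\|$ on this ball. Then $\|y-x\|\leqq\varphi(x)/\mu$, so $y$ is an interior point. If $\varphi(y)>0$, minimality gives $\|\nabla\varphi(y)\|\leqq\mu$, against the claim. Hence
$$
y\in Q,\qquad \|y-x\|\leqq\varphi(x)/\mu. \tag{5}
$$

By local efficiency, $f=f(\bar x)$ on $Q$ near $\bar x$. If $x$ is feasible and $\Lambda$ is a local Lipschitz constant of $f$, then
$$
\|f(x)-f(\bar x)\|=\|f(x)-f(y)\|\leqq\frac{\Lambda\sqrt\ell}{\mu}\max_i\,(f_i(x)-f_i(\bar x)).
$$
Thus (1) holds locally. For $d\in L$ we have $\varphi(\bar x+td)=o(t)$ as $t\downarrow0$, so (5) gives $d\in T(Q;\bar x)$. This proves GARC. It also gives $f'(\bar x)d=0$, and PKKT conditions follow from (2). □

## 3 Main Results

**Theorem 3.1** *Let $n\geqq3$ and let $\mathcal F\subseteq C^1(\Omega)$ be rich. The following statements are equivalent.*

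(a) *In every unconstrained problem with at most $n+1$ objectives from $\mathcal F$, PKKT conditions hold at every local efficient point.*

(b) *In every such problem, every local efficient point is locally BPE.*

(c) *In every problem (P) with objectives and constraints from $\mathcal F$, every local efficient point is locally GPE and satisfies GARC and PKKT conditions.*

(d) *Every point of $\Omega$ has an open neighbourhood $U$ and a $C^1$ diffeomorphism $\Phi$ of $U$ onto an open convex set such that $h\circ\Phi^{-1}$ is pseudoconcave for all $h\in\mathcal F$.*

**Remark 3.1** If no member of $\mathcal F$ has a critical point, then GARC holds at every point of every unconstrained problem, because $T(M^i;\bar x)=\{d\mid\nabla f_i(\bar x)^Td\leqq0\}$. Statement (a) then says exactly that, for the problems it covers, local efficiency can replace Borwein proper efficiency in [6, Theorem 3.2].

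The substantial implication is (a) ⇒ (d). **In Lemmas 3.1–3.6 we assume that $\mathcal F$ is rich and satisfies (a), and we fix $\mathcal H$ as in Definition 2.4.** The restriction $n\geqq3$ is needed only in Lemmas 3.4 and 3.5.

### 3.1 Level Sets and Lines

We call members of $\mathcal H$ *independent at $p$* if their gradients at $p$ are linearly independent. By (H2), any such list can be completed to $n$ independent members $h_1,\dots,h_n$. The functions $x_i=h_i-h_i(p)$ are then $C^1$ coordinates near $p$, which we call *$\mathcal H$-coordinates centred at $p$*.

**Lemma 3.1** In $\mathcal H$-coordinates centred at a point, let $h\in\mathcal F$ satisfy $\partial_ih(0)<0$ for $i<n$ and $\partial_nh(0)=0$. Then the inequality $h(te_n)>h(0)$ cannot hold for all small $t>0$.

*Proof.* Suppose that it does, and consider the $n+1$ objectives $h_1,\dots,h_{n-1},-h_n,h$. A point $x$ near $0$ that is no worse than $0$ in any of them satisfies $x_i\leqq0$ for $i<n$, $x_n\geqq0$ and $h(x)\leqq h(0)$. The first two conditions give
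$$
h(x)\geqq h(x_ne_n)\geqq h(0),
$$
with equality throughout only if $x=0$. So $0$ is locally efficient. The direction $d=e_n$ violates the right-hand side of (2), which contradicts (a). □

**Lemma 3.2** Let $h_1,\dots,h_k\in\mathcal H$ be independent at $p$. Let $h\in\mathcal H$ be such that $\nabla h(p)$ lies in the span of $\nabla h_1(p),\dots,\nabla h_k(p)$. Then $h$ is constant near $p$ on the set $S:=\{x\mid h_i(x)=h_i(p),\ i\leqq k\}$.

*Proof.* The case $k=n$ is trivial. For $k<n$, complete the list to obtain $\mathcal H$-coordinates centred at $p$.

*Step 1: $k=n-1$ and $\partial_ih(0)\ne0$ for all $i<n$.* Changing the signs of some $h_i$, we may assume that $\partial_ih<0$ for $i<n$ on a cube about $0$. The function $\psi(t):=h(te_n)$ satisfies $\psi'(0)=0$.

Suppose that $\psi$ is not constant in the cube. We may change the sign of $h_n$, and we may change the signs of $h,h_1,\dots,h_{n-1}$ simultaneously. Hence we may assume that $\psi(b)>\psi(0)$ for some $b>0$. With $s$ as in Lemma 2.2, the point $se_n$ contradicts Lemma 3.1.

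*Step 2: $k=n-1$.* Choose a basis of the span of $\nabla h_1(p),\dots,\nabla h_{n-1}(p)$ in which these vectors and $\nabla h(p)$ have no zero coordinate. It suffices to choose the dual basis outside finitely many hyperplanes. By (H2), positive multiples of the basis vectors are the gradients at $p$ of some $\tilde h_1,\dots,\tilde h_{n-1}\in\mathcal H$.

By Step 1, the functions $h_1,\dots,h_{n-1},h$ are all constant near $p$ on the common level curve of the $\tilde h_i$. That curve therefore coincides near $p$ with the curve $S$, and the assertion follows.

*Step 3: $k\leqq n-2$.* We use downward induction on $k$. By the case $k+1$, we have $h=h(p)$ near $p$ on $S\cap\{x_{n-1}=0\}$ and on $S\cap\{x_n=0\}$. Choose $w\in\mathcal H$ with $\partial_{n-1}w(0)>0$ and $\partial_nw(0)>0$. Then
$$
(x_1,\dots,x_{n-2},w,x_{n-1})\qquad\text{and}\qquad(x_1,\dots,x_{n-2},w,x_n)
$$
are both coordinate systems near $p$. Fix a small cube about $p$ in the first system.

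For $z\in S$ near $p$, let $\gamma$ be the arc through $z$ in this cube on which $x_1,\dots,x_{n-2},w$ are constant. It lies in $S$. It contains a point $z'$ with $x_{n-1}=0$ and a point $z''$ with $x_n=0$, both of which tend to $p$ with $z$. So $h(z')=h(z'')=h(p)$.

By Step 2, the zeros of the derivative of $h$ along $\gamma$ form an open and closed subset of $\gamma$. If $z'\ne z''$, Rolle's theorem shows that $h$ is constant on $\gamma$, so $h(z)=h(p)$. If $z'=z''$, then $w(z)=w(z_1,\dots,z_{n-2},0,0)$. Since $\partial_nw>0$, this happens only on a nowhere dense subset of $S$ near $p$. Continuity of $h$ finishes the proof. □

Let $G$ be a finite list of members of $\mathcal H$, and let $Z$ be a level set of $G$. By Lemma 3.2, near each $p\in Z$ the set $Z$ is a level set of a maximal sublist independent at $p$. So $Z$ is near $p$ a $C^1$ submanifold with tangent space $\ker G'(p)$. In particular,
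$$
\operatorname{rank}G'\ \text{ is constant on each connected component of }Z. \tag{6}
$$

Now fix $x^0\in\Omega$. Using $\mathcal H$-coordinates centred at $x^0$, identify a neighbourhood of $x^0$ with an open cube $B\subseteq\mathbb R^n$. Gradients are taken in these coordinates until the end of Section 3.2.

An *$\mathcal H$-line* is a one-dimensional connected component of a level set in $B$ of a finite list from $\mathcal H$. It is a $C^1$ curve without end points, and it is closed in $B$. By Lemma 3.2, the zeros of the derivative of $h\in\mathcal H$ along it form an open and closed set. Therefore
$$
\text{on an }\mathcal H\text{-line, each }h\in\mathcal H\text{ is constant or has a nowhere vanishing derivative.} \tag{7}
$$

There is exactly one $\mathcal H$-line through a given point with a given tangent. Existence follows from (H2) and (6). For uniqueness, (7) shows that the functions defining either of two such curves are constant on the other.

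For a unit vector $d$, let $R(p,d)$ be the open half of the $\mathcal H$-line that leaves $p$ in the direction $d$. By (7), each coordinate is constant or strictly monotone on the $\mathcal H$-line, and at least one is strictly monotone. So $R(p,d)$ converges to a point of the closure of $B$. This limit lies in $\partial B$, because the $\mathcal H$-line is closed in $B$ and has no end point.

**Lemma 3.3** For distinct $p,q\in B$ there is a unique unit vector $\sigma(p,q)$ such that $q\in R(p,\sigma(p,q))$. The map $\sigma$ is continuous, and
$$
\operatorname{sgn}(h(q)-h(p))=\operatorname{sgn}\nabla h(p)^T\sigma(p,q)\qquad\text{for all }h\in\mathcal H. \tag{8}
$$

*Proof.* If $q\in R(p,d)$, then (8) holds with $d$ in place of $\sigma(p,q)$, by (7). By (H2), this determines $d$.

To prove existence, choose a compact coordinate box $C\subseteq B$ with $p\in\operatorname{int}C$ and $q\in\partial C$. By monotonicity of the coordinates, $R(p,d)$ meets $\partial C$ in exactly one point $E(d)$. The map $E$ is injective by the uniqueness just shown.

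We show that $E$ is continuous. Let $d^s\to d$ and $E(d^s)\to z$. Choose a list $G_s$ of $n-1$ members of $\mathcal H$ whose gradients at $p$ are orthogonal to each other and to $d^s$. By (H3), we may assume that $G_s$ converges to a list $G$ from $\mathcal H$. The gradients at $p$ of the members of $G$ are nonzero, mutually orthogonal and orthogonal to $d$.

Along a subsequence, the arcs from $p$ to $E(d^s)$ converge in the Hausdorff metric to a compact connected subset of $C$ containing $p$ and $z$. On this set $G=G(p)$. Hence $z$ lies on the $\mathcal H$-line through $p$ with tangent $d$. If $h\in\mathcal H$ and $\nabla h(p)^Td>0$, then $h(E(d^s))>h(p)$ for large $s$, so $h(z)\geqq h(p)$. Thus $z\in R(p,d)$ and $z=E(d)$.

So $E$ is a continuous injection between two topological $(n-1)$-spheres. By invariance of domain it is onto, and $q=E(d)$ for some $d$.

Finally, let $(p^s,q^s)\to(p,q)$ with $p\neq q$, and let $\sigma(p^s,q^s)\to d$. If $\nabla h(p)^T\sigma(p,q)>0$, then $h(q^s)>h(p^s)$ for large $s$, and (8) gives $\nabla h(p)^Td\geqq0$. By (H2), $d=\sigma(p,q)$. □

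Two distinct points $p,q\in B$ thus lie on a unique $\mathcal H$-line. We write $[p,q]_{\mathcal H}$ for the arc between them. It is contained in every coordinate box that contains $p$ and $q$.

### 3.2 Construction of the Coordinates

We locate a point by the directions in which it is seen from two fixed points.

**Lemma 3.4** Let $n\geqq3$. There are an open cube $U\subseteq B$ about $x^0$ and a homeomorphism $\Phi$ of $U$ onto an open convex set $D\subseteq\mathbb R^n$ that maps each arc $[x,x']_{\mathcal H}\subseteq U$ onto a straight segment. The image of every nonempty level set in $U$ of a member of $\mathcal H$ is the intersection of $D$ with a hyperplane.

*Proof.* For $x\neq p$ put $\pi_p(x):=\mathbb R\sigma(p,x)\in\mathbb P^{n-1}$.

*Step 1: $\pi_p$ maps each $\mathcal H$-line, with $p$ removed, into a projective line.* Let $a,b,c$ be distinct points of an $\mathcal H$-line, all different from $p$. Suppose that $h\in\mathcal H$ and that $\nabla h(p)$ is orthogonal to $\sigma(p,a)$ and $\sigma(p,b)$. Then $h(a)=h(p)=h(b)$ by (8), and $h(c)=h(p)$ by (7). So $\nabla h(p)$ is orthogonal to $\sigma(p,c)$. By (H2), $\sigma(p,c)$ lies in the span of $\sigma(p,a)$ and $\sigma(p,b)$.

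*Step 2: comparison of two viewpoints.* Choose distinct $p,q\in B$ whose $\mathcal H$-line $\lambda$ misses $x^0$. Put
$$
V_p:=\mathbb R^n/\mathbb R\sigma(p,q),\qquad V_q:=\mathbb R^n/\mathbb R\sigma(q,p).
$$
For $x\in B\setminus\lambda$, let $\omega_p(x)\in\mathbb P(V_p)$ and $\omega_q(x)\in\mathbb P(V_q)$ be the images of $\pi_p(x)$ and $\pi_q(x)$. By (8) and (H2), each of them determines, and is determined by, the set $\{h\in\mathcal H\mid h(p)=h(q)=h(x)\}$. Hence
$$
\omega_p(x)=\omega_p(x')\iff\omega_q(x)=\omega_q(x'). \tag{9}
$$
We claim that $\omega_q=A\omega_p$ for a linear isomorphism $A:V_p\to V_q$.

Take $z\in\lambda\setminus\{p,q\}$, and let $h_0\in\mathcal H$ define a coordinate that is not constant on $\lambda$. The slice $\Sigma:=\{x\in B\mid h_0(x)=h_0(z)\}$ is an $(n-1)$-dimensional cube that meets $\lambda$ only in $z$. By (7), $\pi_p$ and $\pi_q$ are injective on $\Sigma$. By invariance of domain, they map $\Sigma$ homeomorphically onto connected open subsets of $\mathbb P^{n-1}$.

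Suppose that distinct $a,b,c\in\Sigma$ have collinear images under $\pi_p$. Choose $w_1,\dots,w_{n-2}\in\mathcal H$, independent at $p$, whose gradients at $p$ are orthogonal to $\sigma(p,a)$, $\sigma(p,b)$ and $\sigma(p,c)$. Each $w_i$ takes the same value at $p,a,b,c$. In particular the $w_i$ are constant on $[p,a]_{\mathcal H}$, so they are independent at $a$ by (6). The derivative of $h_0$ along this arc does not vanish. Therefore $h_0,w_1,\dots,w_{n-2}$ are independent at $a$.

By (8), their $n-1$ gradients at $a$ are orthogonal to both $\sigma(a,b)$ and $\sigma(a,c)$. So $a,b,c$ lie on an $\mathcal H$-line, and by Step 1 their images under $\pi_q$ are collinear.

Since $n-1\geqq2$, Lemma 2.1 shows that $\pi_q\circ(\pi_p|_\Sigma)^{-1}$ is induced by a linear automorphism of $\mathbb R^n$. This automorphism sends $\pi_p(z)=\mathbb R\sigma(p,q)$ to $\pi_q(z)=\mathbb R\sigma(q,p)$. It therefore induces an isomorphism $A:V_p\to V_q$ with $\omega_q=A\omega_p$ on $\Sigma\setminus\{z\}$. As $\pi_p(\Sigma)$ is a neighbourhood of $\pi_p(z)$, we have $\omega_p(\Sigma\setminus\{z\})=\mathbb P(V_p)$. The claim now follows from (9).

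*Step 3: definition of $\Phi$.* Choose linear coordinates on $V_p$ and $V_q$ in which $A$ is the identity and the last coordinate of $\omega_p(x^0)$ is nonzero. Extend each system to $\mathbb R^n$ by adding a first coordinate. On a small open cube $U\subseteq B\setminus\lambda$ about $x^0$ we can then write
$$
\pi_p(x)=[\alpha(x):\zeta(x):1],\qquad \pi_q(x)=[\beta(x):\zeta(x):1],
$$
with continuous maps $\alpha,\beta:U\to\mathbb R$ and $\zeta:U\to\mathbb R^{n-2}$. Put $\Phi:=(\alpha,\beta,\zeta)$.

If $x\ne x'$ and $\Phi(x)=\Phi(x')$, then the $\mathcal H$-line through $x$ and $x'$ contains $p$ and $q$. This is impossible, since $U$ misses $\lambda$. By invariance of domain, $\Phi$ is a homeomorphism onto an open set $D$.

*Step 4: arcs become segments.* Let $y$ be an interior point of $[x,x']_{\mathcal H}\subseteq U$, and suppose first that $\zeta(x)\neq\zeta(x')$. By Step 1, the value of $(\alpha,\zeta)$ at $y$ is an affine combination of its values at $x$ and $x'$. The same holds for $(\beta,\zeta)$. The coefficients agree, because $\zeta$ determines them. So $\Phi(x),\Phi(y),\Phi(x')$ are collinear.

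If $\zeta(x)=\zeta(x')$, use the openness of $D$ to choose $x^s\to x'$ with $\zeta(x^s)\ne\zeta(x)$. Take an index $i$ with $x_i\ne x'_i$. For large $s$ there is $y^s\in[x,x^s]_{\mathcal H}$ with $y^s_i=y_i$. Every cluster point $y^*$ of $(y^s)$ lies in the closed box spanned by $x$ and $x'$, and satisfies $y^*_i=y_i$ and $\sigma(x,y^*)=\sigma(x,x')$. Hence $y^s\to y$, and collinearity passes to the limit.

Thus $\Phi([x,x']_{\mathcal H})$ is a simple arc inside a straight line. It is therefore the segment joining $\Phi(x)$ and $\Phi(x')$. In particular, $D$ is convex.

*Step 5: level sets.* For $h\in\mathcal H$, the function $\tilde h:=h\circ\Phi^{-1}$ is constant or strictly monotone on each segment in $D$. So for $c\in h(U)$, the disjoint sets $\{\tilde h<c\}$ and $\{\tilde h>c\}$ are open and convex. By (H1), every point of $\{\tilde h=c\}$ lies in the closure of both. A hyperplane that separates the two sets meets neither of them and contains $\{\tilde h=c\}$. Its intersection with $D$ is therefore $\{\tilde h=c\}$. □

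**Lemma 3.5** The map $\Phi$ of Lemma 3.4 is a $C^1$ diffeomorphism.

*Proof.* Fix an arbitrary $p\in U$. We show that $\Phi$ is strictly differentiable at $p$ with invertible derivative. This suffices, since a map that is strictly differentiable throughout an open set is $C^1$.

*Step 1: normalization.* For a small $r>0$ and unit vectors $v$, put
$$
\Theta(v):=\sigma\big(p,\Phi^{-1}(\Phi(p)+rv)\big).
$$
By Lemmas 3.3 and 3.4, $\Theta$ is independent of $r$, continuous, odd and injective. Any three coplanar straight lines through $\Phi(p)$ are met by a segment in $D\setminus\{\Phi(p)\}$. So, by Step 1 of the preceding proof, the map induced by $\Theta$ on $\mathbb P^{n-1}$ preserves collinearity.

Lemma 2.1 and the connectedness of the sphere give $\Theta(v)=Av/\|Av\|$ for an invertible matrix $A$. Replacing $\Phi$ by $A\Phi$, we may assume that $\Theta$ is the identity.

*Step 2: directions are preserved in the limit.* Let $x^s,y^s\to p$ with $x^s\ne y^s$, and suppose that $(y^s-x^s)/\|y^s-x^s\|\to d$. We claim that
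$$
v^s:=\frac{\Phi(y^s)-\Phi(x^s)}{\|\Phi(y^s)-\Phi(x^s)\|}\to d. \tag{10}
$$
If $h\in\mathcal H$ and $\nabla h(p)^Td>0$, then $h(y^s)>h(x^s)$ for large $s$, by the mean value theorem. By (8) and (H2), it follows that $\sigma(x^s,y^s)\to d$. On the other hand, if $v^s\to v$ along a subsequence, then along it
$$
\sigma(x^s,y^s)=\sigma\big(x^s,\Phi^{-1}(\Phi(x^s)+rv^s)\big)\to\Theta(v)=v .
$$
This proves (10).

For $t>0$ put $\rho(x,t):=\|\Phi(x+te_1)-\Phi(x)\|/t$. We deduce that
$$
\frac{\Phi(x^s+t_su^s)-\Phi(x^s)}{t_s\,\rho(x^s,t_s)}\to u\qquad\text{whenever }x^s\to p,\ \ t_s\to0^+,\ \ u^s\to u\ne0. \tag{11}
$$
Let $b^s$ be the left-hand side, and let $a^s$ be the same expression with $e_1$ in place of $u^s$. Then $a^s\to e_1$ by (10). Suppose that $u$ is not parallel to $e_1$. By (10), the directions of $b^s$ and $b^s-a^s$ tend to those of the independent vectors $u$ and $u-e_1$. Since $b^s-(b^s-a^s)\to e_1=u-(u-e_1)$, we get $b^s\to u$. In particular, (11) holds for $u^s=e_2$. If $u$ is parallel to $e_1$, repeat the argument with $e_2$ in the definition of $a^s$.

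*Step 3: the scale is asymptotically independent of the base point.* We claim that
$$
\rho(y^s,t_s)/\rho(x^s,t_s)\to1\qquad\text{whenever }x^s,y^s\to p,\ \ t_s\to0^+. \tag{12}
$$
It suffices to prove this along a subsequence of any given sequence.

By (8) and (H2), there is $h_s\in\mathcal H$ with $h_s(x^s)=h_s(y^s)=:c_s$. By Lemma 3.4, $\Phi$ maps the level set $\{h_s=c_s\}\cap U$ onto the zero set in $D$ of an affine function $\chi_s$ with unit gradient $\nu^s$. By (H3), we may assume that $h_s\to h\in\mathcal H$ and $\nu^s\to\nu$. Choose $u$ with $\nabla h(p)^Tu=1$ and $\nu^Tu\neq0$.

The quotients $(h_s(x^s+t_sau)-c_s)/t_s$ tend to $a$, uniformly for $a\in[0,2]$, and the same holds with $y^s$ in place of $x^s$. So there are $a_s,b_s\to1$ with
$$
h_s(x^s+t_sa_su)=h_s(y^s+t_sb_su)=c_s+t_s .
$$
Let $P_s$ and $P_s'$ be the images of these two points under $\Phi$. Both tend to $\Phi(p)\in D$. Hence there are $N_s\to\infty$ such that $P_s+\tau(P'_s-P_s)\in D$ for $|\tau|\leqq N_s$.

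At all these points $h_s\circ\Phi^{-1}$ equals $c_s+t_s$, so $\chi_s$ does not vanish there. Since $\chi_s$ is affine, it follows that
$$
|\chi_s(P'_s)-\chi_s(P_s)|\leqq|\chi_s(P_s)|/N_s ,
$$
and hence $\chi_s(P'_s)/\chi_s(P_s)\to1$. Now $\chi_s$ vanishes at $\Phi(x^s)$ and $\Phi(y^s)$, so (11) gives
$$
\chi_s(P_s)=t_s\rho(x^s,t_s)(\nu^Tu+o(1)),\qquad \chi_s(P'_s)=t_s\rho(y^s,t_s)(\nu^Tu+o(1)).
$$
This proves (12).

*Step 4: the scale converges.* Let $0<\varepsilon<1$. By (11) and (12), there is $\delta>0$ such that
$$
\|\Phi(x+te_1)-\Phi(x)-t\rho(p,t)e_1\|\leqq\varepsilon t\rho(p,t)\qquad\text{for }\|x-p\|<\delta,\ \ 0<t<\delta .
$$
Let $k$ be a positive integer with $kt<\delta$. Summing over $x=p+jte_1$, $j=0,\dots,k-1$, gives
$$
|\rho(p,kt)/\rho(p,t)-1|\leqq\varepsilon .
$$
Any two rationals $t',t''\in(0,\delta)$ are integer multiples of a common $t$. Therefore
$$
\rho(p,t')/\rho(p,t'')\leqq(1+\varepsilon)/(1-\varepsilon),
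$$
and by continuity this holds for all $t',t''\in(0,\delta)$. So $\log\rho(p,t)$ satisfies the Cauchy criterion as $t\to0^+$, and $\rho(p,t)\to\rho_0\in(0,\infty)$.

By (11) and (12), we now have $(\Phi(x^s+t_su^s)-\Phi(x^s))/t_s\to\rho_0u$ for all sequences as in (11). This is strict differentiability at $p$, with derivative $\rho_0$ times the identity. □

### 3.3 Proper Karush-Kuhn-Tucker Conditions and Pseudoconcavity

**Lemma 3.6** Suppose that $\Omega$ is convex and that all members of $\mathcal H$ are pseudolinear. Then every $h\in\mathcal F$ is pseudoconcave on $\Omega$.

*Proof.* We first show that
$$
\nabla h(z)^Td=0\ \text{ and }\ h(z+td)>h(z)\text{ for all small }t>0\quad\Longrightarrow\quad\nabla h(z)=0. \tag{13}
$$
Suppose that $\nabla h(z)\ne0$. Choose a basis $\xi_1,\dots,\xi_{n-1}$ of $d^\perp$ with sum $-\nabla h(z)$, and put $\xi_n:=d$. Take $h_i\in\mathcal H$ such that $\nabla h_i(z)$ is a positive multiple of $\xi_i$. In the resulting $\mathcal H$-coordinates centred at $z$, we have $\partial_ih(0)<0$ for $i<n$ and $\partial_nh(0)=0$. By (3), the positive $x_n$-axis coincides near $z$ with the ray $\{z+td\mid t>0\}$. This contradicts Lemma 3.1 and proves (13).

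Now suppose that $h(b)>h(a)$ and $\nabla h(a)^T(b-a)\leqq0$. By Lemma 2.2 and (13), the segment from $a$ to $b$ contains a point $p$ with $\nabla h(p)=0$ and $h(p)<h(b)$. Choose $b^1,\dots,b^n\in\Omega$ near $b$ such that the vectors $b^i-p$ are linearly independent and $h>h(p)$ on $\Delta:=\operatorname{conv}\{b^1,\dots,b^n\}$.

Let $S:=\operatorname{conv}(\{p\}\cup\Delta)$, let $K$ be the convex cone generated by the vectors $b^i-p$, and let $\tau$ be the linear function equal to $1$ on each of them. Among the minimizers of $h$ on $S$, take one, $z$, at which $\tau$ is largest. Then $z\notin\Delta$, so $z+d\in S$ for all small $d\in K$. By the choice of $z$,
$$
h(z+d)>h(z)\qquad\text{for all small }d\in K\setminus\{0\}. \tag{14}
$$

We have $\nabla h(z)=0$. This is clear if $z=p$. Otherwise $d:=z-p$ belongs to $K\setminus\{0\}$, and $z+td\in S$ for small $t$ of either sign. Then $\nabla h(z)^Td=0$, and (13) applies.

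Write $K=\{d\mid\xi_i^Td\leqq0,\ i=1,\dots,n\}$ with linearly independent $\xi_i$. Take $h_i\in\mathcal H$ such that $\nabla h_i(z)$ is a positive multiple of $\xi_i$. By (3) and (14), $z$ is locally efficient for the $n+1$ objectives $h_1,\dots,h_n,h$. Since $\nabla h(z)=0$, PKKT conditions would make the $\xi_i$ linearly dependent. This contradicts (a). □

*Proof of Theorem 3.1.* (a) ⇒ (d). Given $x^0\in\Omega$, Lemmas 3.4 and 3.5 provide a $C^1$ diffeomorphism $\Phi$ of a neighbourhood of $x^0$ onto an open convex set $D$. It carries arcs of $\mathcal H$-lines onto segments. By (7), the functions $h\circ\Phi^{-1}$ with $h\in\mathcal H$ satisfy (3). The class $\{h\circ\Phi^{-1}\mid h\in\mathcal F\}$ is rich on $D$ and satisfies (a), so Lemma 3.6 gives (d).

(d) ⇒ (c). Take $\Phi$ as in (d) near the local efficient point $\bar x$. Then (4) holds with $\eta(x):=\Phi'(\bar x)^{-1}(\Phi(x)-\Phi(\bar x))$, and Lemma 2.3 applies.

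(c) ⇒ (b). Every locally GPE point is locally BPE.

(b) ⇒ (a). Let $\bar x$ be BPE on a neighbourhood $U$. For every $d\in\mathbb R^n$, the vector $f'(\bar x)d$ belongs to $T(f(U)+\mathbb R^\ell_+;f(\bar x))$. Hence $f'(\bar x)d\leqq0$ implies $f'(\bar x)d=0$, and (2) applies. This is the unconstrained case of the argument in [6, Theorem 3.1]. □

The first corollary identifies the largest class of $C^1$ functions that contains the linear ones and retains the local form of Isermann's theorem.

**Corollary 3.1** *Let $n\geqq2$, let $\Omega$ be convex, and let $\mathcal F\subseteq C^1(\Omega)$ contain all linear functions. Then each of (a), (b) and (c) holds if and only if all members of $\mathcal F$ are pseudoconcave on $\Omega$. In that case, every efficient point of a problem (P) with data in $\mathcal F$ and compact feasible set is GPE.*

*Proof.* Lemma 3.6, with $\mathcal H$ the linear functions of norm one, shows that (a) implies pseudoconcavity. Lemma 2.3, with $\eta(x)=x-\bar x$, shows that pseudoconcavity implies (c). The implications (c) ⇒ (b) ⇒ (a) were proved without using $n\geqq3$.

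Let $X$ be compact and let $\bar x$ be efficient. Every point of the compact set $Q$ is efficient with value $f(\bar x)$, and hence is locally GPE. So (1) holds with a single constant on a relatively open neighbourhood of $Q$ in $X$. On the compact remainder of $X$, the maximum on the right of (1) has a positive lower bound, while the left-hand side is bounded. Enlarging $\kappa$ gives (1) on all of $X$. □

Given any map $\eta:\Omega\times\Omega\to\mathbb R^n$, a function $h$ is *$\eta$-pseudolinear* [10] if (4) holds for both $h$ and $-h$, for all $x,\bar x\in\Omega$, with $\eta(x,\bar x)$ in place of $\eta(x)$.

**Corollary 3.2** *Let $n\geqq3$ and let $\mathcal F$ be rich. Assume that either*

(i) *$\mathcal F=-\mathcal F$ and (a) holds, or*

(ii) *all members of $\mathcal F$ are $\eta$-pseudolinear for one kernel $\eta$, not necessarily continuous.*

*Then, near each point, a single $C^1$ change of variables makes all members of $\mathcal F$ pseudolinear. Moreover, a feasible point of a problem (P) with data in $\mathcal F$ is locally efficient if and only if it satisfies PKKT conditions.*

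*Proof.* In case (ii), Lemma 2.3 shows that $\mathcal F\cup(-\mathcal F)$ satisfies (i). In case (i), pseudolinearity follows by applying (d) to $h$ and $-h$, and the necessity of PKKT conditions follows from (c).

For sufficiency, work in the new coordinates. If a feasible point $x$ dominates $\bar x$, then (3) shows that $d:=x-\bar x$ lies in $L$ and that $f'(\bar x)d\neq0$. So PKKT conditions fail at $\bar x$, by (2). □

### 3.4 Sharpness

The first example shows that $n+1$ cannot be replaced by $n$ in (a), for any $n\geqq3$.

**Example 3.1** Let $\mathcal F$ consist of the linear functions on $\mathbb R^n$ and the function
$$
h(x):=x_n+q(x),\qquad q(x):=x_1^2-x_2^2-\dots-x_{n-1}^2 .
$$
Since $\nabla h(0)^Te_1=0$ and $h(e_1)>h(0)$, the function $h$ is not pseudoconcave. By Corollary 3.1, (a) fails, and so do (b)–(d).

Consider an unconstrained problem with at most $n$ objectives from $\mathcal F$, and suppose that PKKT conditions fail at $\bar x$. We show that $\bar x$ is not locally efficient. By (2), there is $d\in L$ with $f'(\bar x)d\ne0$. If $h$ is not an objective, then $\bar x+td$ dominates $\bar x$ for $t>0$. If $h$ is an objective and $\nabla h(\bar x)^Td'<0$ for some $d'\in L$, then $\bar x+td'$ dominates $\bar x$ for small $t>0$.

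In the remaining case, $L\subseteq W:=\nabla h(\bar x)^\perp$. Then $L$ has empty interior, so the gradients of the objectives are linearly dependent. There are at most $n$ of them, so $f'(\bar x)e=0$ for some $e\ne0$. The vectors $d$ and $e$ span a plane in $W$.

Since $\partial_nh=1$, the form $q$ is negative definite on $W\cap\{x_1=0\}$. It is therefore negative somewhere on this plane. By continuity and homogeneity, $q(d')<0$ for some $d'=d+\beta e\in L$. No linear objective increases along $d'$, and
$$
h(\bar x+td')=h(\bar x)+t^2q(d')<h(\bar x)\qquad\text{for }t>0.
$$
So $\bar x$ is not locally efficient.

The second example shows that Theorem 3.1 and Corollary 3.2 fail for $n=2$, even for real-analytic criteria.

**Example 3.2** On $\mathbb R^2$, let $\mathcal F=\mathcal H$ consist of the functions
$$
a_1x_1+a_2x_2\quad(a_1a_2\geqq0),\qquad\qquad a_1x_1+a_2e^{x_2}\quad(a_1a_2\leqq0),
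$$
where $a_1^2+a_2^2=1$. Properties (H1)–(H3) are immediate. With $\delta:=x-\bar x$, put
$$
\eta(x,\bar x):=\begin{cases}(\delta_1,\delta_2)&\text{if }\delta_1\delta_2\leqq0,\\ (\delta_1,e^{\delta_2}-1)&\text{if }\delta_1\delta_2>0.\end{cases}
$$

For every $h\in\mathcal F$, the numbers $h(x)-h(\bar x)$ and $\nabla h(\bar x)^T\eta(x,\bar x)$ have the same sign. They are equal for the first kind of function when $\delta_1\delta_2\leqq0$, and for the second kind when $\delta_1\delta_2>0$. In the other two cases, each of them is a sum of two terms with the signs of $a_1\delta_1$ and $a_2\delta_2$, and these signs are not opposite. So all members of $\mathcal F$ are $\eta$-pseudolinear. By Lemma 2.3, statement (c) holds, and with it (a) and (b).

Suppose that (d) holds near some point. By (3), $\Phi$ maps the level sets of all members of $\mathcal F$ into straight lines. Among these level sets are all straight lines of negative slope, which form an open set of lines. By Lemma 2.1, $\Phi$ is a projective transformation. Then the level curves of $x_1-e^{x_2}$ would be straight near the given point, which is false. So (d) fails near every point.

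**Remark 3.2** The compactness assumption (H3) was used only in the proofs of Lemmas 3.3 and 3.5. We do not know whether Theorem 3.1 remains true without it.
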